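# Agnostic Transfer Learning by Pairing Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery is needed to find the fundamental limits of learning from a ranked list of hypotheses? The main theorem of Yu and Avestimehr states that when the $k$-th hypothesis is the best one, $k>1$, the optimal error with $n$ samples and confidence $1-\delta$ has order $\min\{\sqrt{\log(k/\delta)/n},1\}$. We give a short proof for the full range of parameters. The lower bound, which is the difficult half, follows by pairing each dataset with a reflected copy and applying $a+b\ge 2\sqrt{ab}$. It needs no binomial estimates, information divergences, likelihood-ratio moments, or case analysis.

## 1 Introduction

Experience with earlier tasks often tells a learner which hypotheses to try first, with no guarantee that the advice suits the new task. Yu and Avestimehr [12] model this situation as *agnostic transfer learning*, and characterize the achievable errors up to a constant factor.

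Their characterization has two directions. The upper bound analyzes a penalized form of empirical risk minimization. The lower bound estimates the exact error probability of a maximum likelihood test. It involves a binomial coefficient inequality, several parameter regimes, a numerical check for $n\le 10^5$, Gaussian integrals, and a separate passage from two hypotheses to many.

General testing inequalities can replace these calculations, at the price of introducing a divergence and proving its properties. In this work we avoid both routes by choosing hard instances that have a symmetry. We obtain an elementary proof of the following result of [12].

**Theorem (Informal).** *For any ranking $h_1,h_2,\dots$, one algorithm achieves, with probability $1-\delta$, error $0$ when $h_1$ is best and error $O(\min\{\sqrt{\log(k/\delta)/n},1\})$ when $h_k$ is best. Up to a constant factor and the choice of ranking, no algorithm does better.*

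The idea of the lower bound is to give $h_1$ a constant loss and each competitor a coin. All coins are biased in the reference scenario, and a competitor becomes the best hypothesis when its coin is made fair. Exchanging heads and tails does not change the law of a fair coin, so a successful learner usually selects that competitor both before and after the exchange. These two datasets cannot both become much less likely when the bias is restored. Each competitor therefore uses up a definite share of the failure probability allowed in the reference scenario.

Section 2 discusses earlier arguments, and Sections 3 and 4 give the setting and the theorems. The proofs are in Sections 5 and 6, followed by a discussion in Section 7.

## 2 Prior works

The framework, the two theorems, the algorithm, and the reduction of the lower bound to finite sets of hypotheses are due to [12]. As noted there, the algorithm is a variant of structural risk minimization [11, Chapter 4]. Our Section 5 only streamlines its analysis. Our contribution is the proof in Section 6.

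A standard way to obtain $\log(k/\delta)$ in a lower bound is to treat its two terms separately. Fano's inequality gives $\log k$ for $k$ large enough, and a two-point argument with the Bretagnolle–Huber inequality gives $\log(1/\delta)$. Ma, Verchand and Samworth [10, Proposition 12] carry this out for a Gaussian problem. Short proofs and common generalizations of such tools appear in [1, 4, 5].

The most direct earlier route we know is the inequality of Gushchin [6] and Birgé [2]; see also [3, Proposition 3.8]. It gives both terms at once by taking one scenario as the reference, under which the $k-1$ wrong answers share a probability of at most $\delta$. We borrow this accounting. Their comparison between scenarios uses data processing for a divergence, and we replace that step by a pairing. Lecué and Mendelson [8] also avoid divergences, in Gaussian models, by using a consequence of Gaussian isoperimetry.

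The pairing adapts the classical proof that translating a symmetric set by $v$ leaves it at least a fraction $e^{-\|v\|^2/2}$ of its standard Gaussian measure. That fact is combined with disjointness in Talagrand's proof of the dual Sudakov inequality [9, Chapter 3]. Here we symmetrize the learner's decisions and construct bounded losses to which a discrete version applies.

## 3 Preliminaries

We use the setting of [12]. A *scenario* consists of a distribution $P$ on $\mathcal X\times\mathcal Y$ and a loss $l:\mathcal X\times\mathcal Y\times\mathcal H\to[0,1]$, where the hypothesis class $\mathcal H$ may be infinite. As in [12], all such losses are allowed and the data domain is as large as needed. The risk and the learning error are

$$R(h)=\mathbb E_P[l(x,y,h)],\qquad \epsilon(h)=R(h)-\inf_{h'\in\mathcal H}R(h').$$

An algorithm receives $l$ and $n\ge1$ independent samples from $P$, and returns $\hat h\in\mathcal H$. It may be randomized and may depend on fixed side information. It *achieves* $\{\epsilon_h^*\}_{h\in\mathcal H}$ with probability $1-\delta$ if

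$$\mathbb P[\epsilon(\hat h)\le\epsilon_h^*]\ge1-\delta$$

for every $h$ and every scenario in which $h$ minimizes the risk. Logarithms are natural, and we write

$$r_k=\min\left\{\sqrt{\frac{\log(k/\delta)}{n}},\,1\right\}.$$

The only result we quote is Hoeffding's inequality [7], and only for the upper bound: an average of $n$ independent variables in $[-1,1]$ exceeds its mean by more than $t\ge 0$ with probability at most $e^{-nt^2/2}$.

## 4 Main Results

The following are Theorems 1 and 2 of [12], with explicit constants.

**Theorem 1 (Algorithmic Upper Bound).** *Let $0<\delta<1$, and let $h_1,h_2,\dots$ be a finite or infinite sequence in $\mathcal H$. Then $\{\epsilon_h^*\}$ is achievable with probability $1-\delta$ whenever*

$$\epsilon_h^*\ge\begin{cases}0&h=h_1,\\ 4r_k&h=h_k,\ k>1,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2 (Matching Lower Bound).** *Let $0<\delta<\frac14$ and $c=\frac16$. If $\{\epsilon_h^*\}$ is achievable with probability $1-\delta$, then some sequence $h_1,h_2,\dots$ of distinct hypotheses satisfies*

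$$\epsilon_h^*\ge\begin{cases}0&h=h_1,\\ c\,r_k&h=h_k,\ k>1,\\ c&\text{otherwise.}\end{cases}$$

*Remark 1 (Constants).* The theorems in [12] are stated with unspecified absolute constants, and the arguments there work with $4$ and $\frac14$. We take $c=\frac16$ because it allows the plainest instance. Appendix A applies the same proof to a second instance and obtains $c=\frac14$.

## 5 Algorithmic Upper Bound

Let $R_{\rm Emp}(h)$ be the average loss of $h$ on the sample.

> **Algorithm 1** (from [12])
>
> 1. Set $b_1=0$, and $b_j=2\sqrt{\log(j/\delta)/n}$ for $j>1$.
> 2. Return $h_{\hat k}$, where $\hat k$ is the first index minimizing $R_{\rm Emp}(h_j)+b_j$.

A minimizer exists even for an infinite sequence, because $b_j\to\infty$.

Suppose that $h_k$ minimizes the risk, and put $D_j=R_{\rm Emp}(h_j)-R(h_j)$. Consider one inequality for each index:

$$D_k-D_1\le b_k,\qquad D_1-D_j\le b_j\quad(j\ne k).$$

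The inequality for index $1$ always holds. By Hoeffding's inequality, the one for an index $j\ge2$ fails with probability at most $e^{-nb_j^2/2}=(\delta/j)^2$. These bounds sum to less than $\delta$. When all the inequalities hold, either $\hat k=k$ or

$$R(h_{\hat k})+D_1\le R_{\rm Emp}(h_{\hat k})+b_{\hat k}\le R_{\rm Emp}(h_k)+b_k\le R(h_k)+D_1+2b_k.$$

Thus the error is at most $2b_k$ with probability at least $1-\delta$. In every scenario the error is also at most $1$, which proves Theorem 1. $\square$

## 6 Matching Lower Bound

Fix an algorithm achieving $\{\epsilon_h^*\}$. It suffices to show that any $k\ge2$ distinct hypotheses $h_1,\dots,h_k$ satisfy

$$\max_{j\le k}\epsilon^*_{h_j}\ge c\,r_k.\tag{1}$$

Indeed, $r_k=1$ for large $k$, so (1) leaves only finitely many hypotheses with $\epsilon_h^*<c$. List these in nondecreasing order of $\epsilon_h^*$. Applying (1) to the first $k$ gives the required bound for the $k$-th. All other hypotheses have $\epsilon_h^*\ge c$, so the list may be continued arbitrarily. Finally, the identically zero loss shows that every $\epsilon_h^*$ is nonnegative.

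We prove (1) with the following observation.

**Lemma 1 (Pairing).** *Let $P,Q$ be distributions on a finite set, let $\omega\mapsto\bar\omega$ be an involution of that set, and let $\rho\ge0$. Suppose that for every $\omega$,*

$$P(\bar\omega)=P(\omega),\qquad Q(\omega)Q(\bar\omega)\ge\rho^2P(\omega)^2.$$

*If an algorithm returns $h$ with probability at least $1-\delta$ on an input drawn from $P$, then it returns $h$ with probability at least $(1-2\delta)\rho$ on an input drawn from $Q$.*

*Proof.* Let $a(\omega)$ be the probability of returning $h$ on input $\omega$, and let $m(\omega)=\min\{a(\omega),a(\bar\omega)\}$. Then

$$\sum_\omega Q(\omega)a(\omega)\ \ge\ \sum_\omega\frac{Q(\omega)+Q(\bar\omega)}2\,m(\omega)\ \ge\ \rho\sum_\omega P(\omega)m(\omega)\ \ge\ (1-2\delta)\rho.$$

The first step uses $a\ge m$ and $m(\omega)=m(\bar\omega)$. The second is the inequality between the arithmetic and geometric means. The third uses $m(\omega)\ge a(\omega)+a(\bar\omega)-1$ and the symmetry of $P$. $\square$

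### 6.1 The scenarios

Let $\gamma=r_k/6$, and suppose, contrary to (1), that $\epsilon^*_{h_j}<\gamma$ for all $j\le k$. Let a data point be a bit vector $u=(u_2,\dots,u_k)$, and set

$$l(u,h_1)=\tfrac12+\gamma,\qquad l(u,h_j)=u_j\quad(2\le j\le k).$$

All other hypotheses have loss $1$. Under $P_1$, the bits are independent with mean $\frac12+2\gamma$. For $j\ge2$, the distribution $P_j$ is the same except that bit $j$ is fair.

For each $j=1,\dots,k$, the risk of $h_j$ under $P_j$ is smaller than every other risk by at least $\gamma$. Hence the algorithm returns $h_j$ with probability at least $1-\delta$ on a dataset drawn from $P_j^n$.

### 6.2 Pairing the datasets

Fix $j\ge2$. For a dataset $\omega$, let $\bar\omega$ be obtained by flipping bit $j$ in all $n$ data points. This preserves $P_j^n$. The ratio $P_1^n(\omega)/P_j^n(\omega)$ is a product of $n$ factors $1\pm4\gamma$, and the flip reverses every sign. Lemma 1 therefore applies to $P=P_j^n$ and $Q=P_1^n$ with

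$$\rho=(1-16\gamma^2)^{n/2}\ \ge\ e^{-12n\gamma^2}\ \ge\ (\delta/k)^{1/3}.$$

Here we used $1-t\ge e^{-3t/2}$ for $0\le t\le\frac12$, with $t=16\gamma^2\le\frac49$.

Under $P_1^n$, the outputs $h_2,\dots,h_k$ have total probability at most $\delta$. Summing the conclusion of Lemma 1 over them gives

$$\delta\ \ge\ (k-1)(1-2\delta)\rho\ \ge\ \frac k4\left(\frac\delta k\right)^{1/3}.\tag{2}$$

This says that $\delta/k\ge\frac18$, which is impossible because $\delta<\frac14$ and $k\ge2$. So (1) holds, and Theorem 2 follows. $\square$

## 7 Discussion

The only calculation about the data in the lower bound is $(1+4\gamma)(1-4\gamma)=1-16\gamma^2$. The cancellation of the linear term explains the rate $n^{-1/2}$, and the sum over wrong answers explains the ratio $k/\delta$.

The pairing also gives a better exponent than the divergence arguments do on this instance. For the $\chi^2$ form of the Gushchin–Birgé argument, one computes the second moment of the likelihood ratio and applies Cauchy–Schwarz. This yields $(1-\delta)^2\rho^2$ where Lemma 1 yields $(1-2\delta)\rho$. For the Kullback–Leibler form, the relevant divergence is $\mathrm{KL}(P_j^n\|P_1^n)=\log(1/\rho)$. With $\delta$ fixed, their inequality bounds it below by $(1-\delta)\log k+O(1)$, while (2) gives $\log k+O(1)$.

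Treating all $k$ together also avoids a gap in [12, Section 6.2]. That section bounds the maximum likelihood error $p_k$ for $k$ hypotheses by $p_k\ge1-(1-p_2)^{k-1}$, using Jensen's inequality for a concave function in the reverse direction. The bound is false in general: for $k=3$ and vanishing bias, its two sides tend to $\frac23$ and $\frac34$. The proofs given here confirm both the theorem and the constant claimed there.

## A Proof of Theorem 2 with $c=\frac14$

Only the instance changes. Let $\gamma=r_k/4\le\frac14$, and suppose that $\epsilon^*_{h_j}<\gamma$ for all $j\le k$. Put $\lambda=e^{-8\gamma^2/3}$, and define two distributions on the values $(1,0,-1)$:

$$\mu=\left(\tfrac{1-\gamma}2,\ \gamma,\ \tfrac{1-\gamma}2\right),\qquad \nu=\left(\tfrac{1+\gamma}2,\ \lambda\gamma,\ \tfrac{1-\gamma}2-\lambda\gamma\right).$$

We first check that

$$\nu(z)\nu(-z)\ge\lambda^2\mu(z)^2\qquad\text{for all }z.\tag{3}$$

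Equality holds at $z=0$. For $z=\pm1$, put $s=1-\lambda$. Apply $v-v^2/2\le1-e^{-v}\le v$ with $v=8\gamma^2/3\le\frac16$. Together with $\gamma(1-\gamma)\le\frac3{16}$, this gives $s\ge\frac{22}9\gamma^2$ and $s(1-\gamma)\le\gamma/2$. Also $1-\gamma+2\gamma^2\ge\frac78$. Hence

$$\begin{aligned}4\left[\nu(1)\nu(-1)-\lambda^2\mu(1)^2\right]&=2s(1-\gamma+2\gamma^2)-s^2(1-\gamma)^2-4\gamma^2\\&\ge\left(\tfrac{77}{18}-\tfrac14-4\right)\gamma^2>0.\end{aligned}$$

Now let a data point be $u\in\{1,0,-1\}^k$, and set

$$l(u,h_1)=\mathbf 1[u_1\ne1],\qquad l(u,h_j)=\mathbf 1[u_j=1]\quad(2\le j\le k).$$

All other hypotheses have loss $1$. Under $P_1$, the coordinates are independent with law $\nu$. For $j\ge2$, the distribution $P_j$ is the same except that coordinates $1$ and $j$ have law $\mu$. Under each $P_j$, including $P_1$, the risk of $h_j$ is $\frac{1-\gamma}2$ and every other risk is at least $\frac{1+\gamma}2$. The algorithm must therefore return $h_j$ with probability at least $1-\delta$.

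For $j\ge2$, pair datasets by negating coordinates $1$ and $j$ in every data point. This preserves $P_j^n$. Multiplying (3) over the $2n$ affected entries shows that Lemma 1 applies to $P=P_j^n$ and $Q=P_1^n$ with

$$\rho=\lambda^{2n}=e^{-16n\gamma^2/3}\ge(\delta/k)^{1/3}.$$

Summing over $j$ gives (2) and the same contradiction. Thus (1), and with it Theorem 2, holds with $c=\frac14$. $\square$
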